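\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\repname}{}
\newtheorem*{repinner}{\repname}
\newenvironment{reptheorem}[1]{\renewcommand{\repname}{Theorem \ref{#1}}\begin{repinner}}{\end{repinner}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf An improved entropy inequality for symmetric log-concave random vectors in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be a random vector in $\R^n$ with identity covariance whose law is invariant under sign changes of the coordinates. Let $S=\sum_i X_i/\sqrt n$, and let $D$ denote relative entropy with respect to the standard Gaussian. An inequality of Hao and Jog states that $D(S)\le D(X)/n$. We prove that if $X$ is also log-concave, then $D(S)\le C\min\{1,D(X)\}/n^2$ for an absolute constant $C$. The coordinates need not be independent. Up to the value of $C$, this is optimal in every dimension and under every upper bound on $D(X)$. Unlike in the independent case, a spectral gap cannot replace log-concavity: the factor $1/n$ remains optimal for laws with Poincar\'e constant arbitrarily close to $1$. Our main tool is a bound, valid without log-concavity, whose only term of order $1/n$ comes from the event where the likelihood ratio of $X$ to the Gaussian is exponentially large in $n$.
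\end{abstract}

\section{Introduction}

The entropy power inequality (EPI) of Shannon and Stam \cite{Sha,Sta} implies that i.i.d.\ random variables $X_1,\dots,X_n$ satisfy $h(S)\ge h(X_1)$, where $S=\sum_iX_i/\sqrt n$ and $h$ is differential entropy. Hao and Jog \cite{HJ} found a version in which symmetry takes the place of independence. Call $X=(X_1,\dots,X_n)$ \emph{symmetric} if its law is unchanged when any coordinate changes sign. For such $X$ they proved
\begin{equation}\label{eq:HJh}
h(S)\ge \frac{h(X)}{n},
\end{equation}
and showed that for $n\ge3$ only i.i.d.\ Gaussians give equality. Writing $D$ for relative entropy with respect to the standard Gaussian, inequality \eqref{eq:HJh} becomes
\begin{equation}\label{eq:HJ}
D(S)\le \frac{D(X)}{n}.
\end{equation}
Madiman, Nayar and Tkocz \cite{MNT} gave a short proof when a Hadamard matrix of order $n$ exists, along with a complex analogue. See \cite{MMR} for other EPIs under dependence. Inequality \eqref{eq:HJ} is also a case of the Brascamp--Lieb inequality \cite{CC}, whose stability in Hellinger distance, for a fixed datum, was recently established by Ammari \cite{Amm}.

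We ask how far the factor $1/n$ in \eqref{eq:HJ} can be lowered when $X$ is \emph{isotropic}, that is, centered with identity covariance. For independent summands, the known answers rest on a spectral gap. Following Ball, Barthe and Naor \cite{BBN}, Artstein et al.\ \cite{ABBN} and Johnson and Barron \cite{JB} showed that i.i.d.\ coordinates with Poincar\'e constant $C_P$ satisfy
\begin{equation}\label{eq:ABBN}
D(S)\le \frac{2C_P}{n}\,D(X_1)=\frac{2C_P}{n^2}\,D(X).
\end{equation}
Entropy jumps and rates for sums of independent random vectors appear in \cite{BN,EM,DF}. The asymptotics of $D(S)$ for a fixed i.i.d.\ sequence were found in \cite{BCG}.

For dependent coordinates, the closest results belong to the central limit theory of convex bodies. If $X$ is symmetric, isotropic and log-concave, Klartag proved that $S$ is within $Cn^{-\kappa}$ of the Gaussian in total variation, for some $\kappa>0$ \cite{K07}, and within $C/n$ in Kolmogorov distance \cite{K09}. Sharp rates for random directions, without symmetry, were obtained recently in \cite{Hu,K26}. These estimates are not in relative entropy, and they do not tend to zero with $D(X)$.

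Our main result strengthens \eqref{eq:HJ} by a full factor of $n$ in this setting. For the diagonal direction it reads as follows.

\begin{reptheorem}{thm:main}
If $X$ is symmetric, isotropic and log-concave, then for an absolute constant $C$,
\[
D(S)\le \frac{C}{n^2}\min\{1,D(X)\}.
\]
\end{reptheorem}

Thus a bound of the form \eqref{eq:ABBN} holds for symmetric log-concave vectors with arbitrary dependence. By Pinsker's inequality, Klartag's rate $1/n$ also holds in total variation. We do not compute $C$, and the gain over \eqref{eq:HJ} is guaranteed only for $n>C$. Some restriction on $n$ is unavoidable, since \eqref{eq:HJ} has non-Gaussian log-concave equality cases for $n=2$ \cite{HJ}.

The proof starts from an inequality that needs no convexity. Let $\iota$ be the logarithm of the density of $X$ with respect to the standard Gaussian measure, so that $D(X)=\E\,\iota(X)$. Again we state the diagonal case.

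\begin{reptheorem}{thm:general}
If $X$ is symmetric, $\E S^2=1$ and $D(X)<\infty$, then for absolute constants $c_0,C>0$,
\[
D(S)\le C\,\frac{D(X)+D(X)^2}{n^2}+\frac Cn\,\E\big[\iota(X);\ \iota(X)>c_0n\big].
\]
\end{reptheorem}

The reason for the gain is that averaging over signs multiplies the squared norm of the second Hermite polynomial of $S$ by $1/n$, and that of every higher one by at most $3/n^2$. The normalization removes the second polynomial. The work lies in passing from this $L^2$ statement to relative entropy. The strategy of combining a harmonic expansion with $L^q$ bounds in low degrees is borrowed from Klartag and Regev \cite{KR}, who used it for the spherical Radon transform. Hypercontractivity is too weak for our purpose, and Lemma \ref{lem:hermite} replaces it.

\paragraph{Sharpness:} Two examples show where the improvement stops. The first matches Theorem \ref{thm:main} over its whole range.

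\begin{reptheorem}{thm:lower}
For all $n\ge1$ and $d>0$, there is a symmetric, isotropic, log-concave $X$ with $D(X)\le d$ and $D(S)\ge c\min\{1,d\}/n^2$, where $c>0$ is absolute.
\end{reptheorem}

The second shows that the hypothesis behind \eqref{eq:ABBN} gives no improvement at all for dependent variables.

\begin{reptheorem}{thm:gap}
For all $n\ge1$ and $d,\epsilon>0$, there is a symmetric, isotropic $X$ with Poincar\'e constant at most $1+\epsilon$ such that $|D(X)-d|\le\epsilon$ and $D(S)\ge D(X)/n-\epsilon$.
\end{reptheorem}

This example is a Gaussian scale mixture. Courtade, Fathi and Pananjady \cite{CFP} used such mixtures to show that the EPI is unstable. The new point here is that the Poincar\'e constant stays nearly Gaussian.

Section \ref{sec:main} proves the two inequalities, and Section \ref{sec:sharp} gives the examples. Section \ref{sec:ext} treats arbitrary directions. The supporting lemmas are stated and proved in Appendix \ref{app}.

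\paragraph{Notation:} We write $\|x\|$ for the Euclidean norm, $\gamma_n$ for the standard Gaussian measure on $\R^n$, and $\varphi$ for the density of $\gamma_1$. Norms $\|\cdot\|_q$ and inner products of functions refer to Gaussian measure. Put $\psi(y)=y\log y-y+1$. If $X$ has density $f$ with respect to $\gamma_n$, then
\[
\iota=\log f,\qquad D(X)=D(f)=\int f\log f\,d\gamma_n=\int\psi(f)\,d\gamma_n .
\]
When $\E\|X\|^2=n$, we have $D(X)=\frac n2\log 2\pi e-h(X)$. Inside $\E$ and $\P$ we abbreviate $\iota(X)$ to $\iota$, and $\E[Y;A]$ means $\E[Y\one_A]$. The Poincar\'e constant of $X$ is the least $C_P$ such that $\Var F(X)\le C_P\,\E\|\nabla F(X)\|^2$ for all smooth $F$. Unless we say otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

\section{Main results}\label{sec:main}

Fix a unit vector $a\in\R^n$, and set
\[
S=a\cdot X,\qquad N=\frac1{\max_i a_i^2}.
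\]
The diagonal direction has $N=n$. For a function $u$ on $\R^n$, let $Tu(s)=\E[u(Z)\mid a\cdot Z=s]$, where $Z\sim\gamma_n$. If $X$ has density $f$ with respect to $\gamma_n$, then $S$ has density $Tf$ with respect to $\gamma_1$. Let $H_j$ be the orthonormal Hermite polynomials, let $\varepsilon_i$ be independent uniform signs, and define
\[
\Phi_j(x)=\E_\varepsilon H_j\Big(\sum_i\varepsilon_ia_ix_i\Big).
\]
Then $\Phi_j=0$ for odd $j$, and $\ip{Tu}{H_j}=\ip{u}{\Phi_j}$ for symmetric $u$. Hence every symmetric $u\in L^2(\gamma_n)$ of mean zero satisfies
\begin{equation}\label{eq:parseval}
\|Tu\|_2^2=\sum_{m\ge1}\ip{u}{\Phi_{2m}}^2 .
\end{equation}

\begin{theorem}\label{thm:general}
There are absolute constants $c_0,C>0$ such that, for every unit vector $a$ and every symmetric $X$ with $\E S^2=1$ and $D(X)<\infty$,
\[
D(S)\le C\,\frac{D(X)+D(X)^2}{N^2}+\frac CN\,\E[\iota;\ \iota>c_0N].
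\]
\end{theorem}

\begin{proof}
Let $K\ge1$ be the constant in Lemma \ref{lem:hermite}, and take $c_0=1/(24e^2K)$. Write $D=D(X)$ and $\tau=\E[\iota;\iota>c_0N]/N$. Lemma \ref{lem:HJ} gives $D(S)\le D/N\le c_0+\tau$. This proves the theorem if $c_0N\le1$ or $\tau\ge1$, so assume that $c_0N>1$ and $\tau<1$.

\emph{Step 1: Removing the large values.} Decompose $f=1+w+v+t$, where
\[
w=(f-1)\one_{\{\iota\le1\}},\qquad v=(f-1)\one_{\{1<\iota\le c_0N\}},\qquad t=(f-1)\one_{\{\iota>c_0N\}}.
\]
Let $\beta=\int t\,d\gamma_n\in[0,1]$. Then $g=1-\beta+t$ is a symmetric probability density. It satisfies $1\le g\le f$ on $\{\iota>c_0N\}$ and $g\le1$ elsewhere. Thus $D(g)\le N\tau$, and Lemma \ref{lem:HJ} gives $D(Tg)\le\tau$. By Lemma \ref{lem:psi}(b),
\begin{equation}\label{eq:split}
D(S)=\int\psi(Tf)\,d\gamma_1\le 8\tau+2\|T(f-g)\|_2^2 .
\end{equation}
The function $f-g=w+v+\beta$ is bounded and symmetric, and has mean zero. We estimate the terms of \eqref{eq:parseval} for this function.

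\emph{Step 2: Degree two.} Let $\sigma^2$ be the second moment of $Tg\,d\gamma_1$. The Gaussian maximizes entropy for a given second moment, so $\sigma^2-1-\log\sigma^2\le2D(Tg)\le2\tau$. Since $\tau<1$, this implies $(\sigma^2-1)^2\le C\tau$. Using $\E S^2=1$, we obtain
\begin{equation}\label{eq:deg2}
\ip{f-g}{\Phi_2}^2=\tfrac12(1-\sigma^2)^2\le C\tau .
\end{equation}

\emph{Step 3: The function $w$, and high degrees of $v$.} Lemma \ref{lem:psi}(a) gives $\|w\|_2^2\le2eD$ and
\begin{equation}\label{eq:iota1}
\P(\iota\ge1)\le\E[\iota;\iota\ge1]\le eD .
\end{equation}
In particular, $\|v\|_2^2\le e^{c_0N}eD$. Apply Lemma \ref{lem:hermite}(a) with $m_0=2$ to $w$, and with $m_0=\lfloor c_0N\rfloor+1\le2c_0N$ to $v$. Since $2c_0\le e^{-2}$, we get
\begin{equation}\label{eq:high}
\sum_{m\ge2}\ip{w}{\Phi_{2m}}^2\le\frac{CD}{N^2},\qquad
\sum_{m>c_0N}\ip{v}{\Phi_{2m}}^2\le e^{-2c_0N}\|v\|_2^2\le\frac{CD}{N^2}.
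\end{equation}

\emph{Step 4: Low degrees of $v$.} Fix $2\le m\le c_0N$. Write $v=\sum_kv_k$, where $k$ runs over the numbers $2,4,8,\dots$ below $2c_0N$ and $v_k=v\one_{\{k/2<\iota\le k\}}$. Put $p_k=\int v_k\,d\gamma_n$. Then $0\le v_k\le e^k$, and $\sum_kkp_k\le2eD$ by \eqref{eq:iota1}.

For the $k$-th piece, choose $q=4+k/m$. Then $qm=4m+k\le6c_0N\le N/16$, and
\[
\|v_k\|_{q/(q-1)}\le e^{k/q}p_k^{1-1/q}\le e^mp_k^{1-1/q}.
\]
H\"older's inequality and Lemma \ref{lem:hermite}(b) give
\[
|\ip{v_k}{\Phi_{2m}}|\le p_k^{1-1/q}\Big(\frac{e^2K(4m+k)}N\Big)^{m/2}\le C\,2^{-m}\,\frac{m+k}N\,p_k^{1-1/q}.
\]
The last step uses that $m\ge2$ and that the expression in parentheses is at most $1/4$. Considering separately $p_k\ge e^{-q}$ and $p_k<e^{-q}$, we see that
\[
p_k^{1-1/q}\le ep_k+e^{-k/(2m)}\sqrt{p_k}.
\]
Now $\sum_k(m+k)p_k\le CmD$, each $p_k$ is at most $eD$, and $\sum_k(m+k)e^{-k/(2m)}\le Cm^2$. Therefore
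\[
|\ip{v}{\Phi_{2m}}|\le Cm^22^{-m}\,\frac{D+\sqrt D}{N}.
\]
The squares of these bounds sum to at most $C(D+D^2)/N^2$. Together with \eqref{eq:parseval}, \eqref{eq:split}, \eqref{eq:deg2} and \eqref{eq:high}, this proves the theorem.
\end{proof}

In the log-concave case we allow slightly unequal weights, which will be needed in Section \ref{sec:ext}.

\begin{definition}
A unit vector $a\in\R^n$ is \emph{flat} if $1/(3n)\le a_i^2\le3/n$ for all $i$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $X$ be a symmetric, isotropic, log-concave random vector in $\R^n$, and let $a$ be flat. Then
\[
D(a\cdot X)\le\frac C{n^2}\min\{1,D(X)\}.
\]
\end{theorem}

Two lemmas about log-concave laws complete the argument. Lemma \ref{lem:tail} bounds the last term of Theorem \ref{thm:general} in proportion to $D(X)$, however small $D(X)$ is. Lemma \ref{lem:clt} is an entropic central limit theorem with rate $n^{-2}$.

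\begin{proof}[Proof of Theorem \ref{thm:main}]
If $D(X)\ge1$, the claim is Lemma \ref{lem:clt}. Suppose that $D(X)\le1$. We have $\E S^2=1$ and $N\ge n/3$. Lemma \ref{lem:tail} with $\kappa=c_0/3$ gives $\E[\iota;\iota>c_0N]\le CD(X)/n$. Both terms in Theorem \ref{thm:general} are then at most $CD(X)/n^2$.
\end{proof}

Since $h(S)-h(X)/n=D(X)/n-D(S)$, the theorem determines the deficit in \eqref{eq:HJh} up to a factor $1+O(1/n)$. We record this, together with the consequence of Pinsker's inequality.

\begin{corollary}
Let $X$ be symmetric, isotropic and log-concave, and let $S=\sum_iX_i/\sqrt n$. Then
\[
\Big(1-\frac Cn\Big)\frac{D(X)}n\le h(S)-\frac{h(X)}n\le\frac{D(X)}n,
\qquad d_{\rm TV}(S,\gamma_1)\le\frac Cn\min\big\{1,\sqrt{D(X)}\big\}.
\]
\end{corollary}

\section{Sharpness}\label{sec:sharp}

In this section $S=\sum_iX_i/\sqrt n$. Both examples are invariant under all orthogonal maps.

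\subsection{A matching lower bound for log-concave vectors}

\begin{theorem}\label{thm:lower}
For all $n\ge1$ and $d>0$, there is a symmetric, isotropic, log-concave random vector $X$ in $\R^n$ with $D(X)\le d$ and $D(S)\ge c\min\{1,d\}/n^2$.
\end{theorem}

\begin{proof}
Let $p=2+\min\{1,\sqrt d\}$. Let $X$ have density proportional to $\exp(-b\|x\|^p/p)$, with $b$ chosen to make $X$ isotropic. Up to a factor that is log-affine in $t$, the moment $M(t)=\E\|X\|^t$ equals $\Gamma((n+t)/p)$. Hence, for $t\ge0$,
\begin{equation}\label{eq:trigamma}
(\log M)''(t)=\sum_{k\ge0}\frac1{(n+t+kp)^2}\le\frac2n .
\end{equation}
We have $M(2)=n$, and integration by parts gives $bM(p)=n$. The Fisher information of $X$ is therefore
\[
I(X)=b^2M(2p-2)=n\,\frac{M(2)M(2p-2)}{M(p)^2}\le n\,e^{2(p-2)^2/n}.
\]
Stam's inequality \cite{Sta}, in the form $D(X)\le\frac n2\log(I(X)/n)$ for isotropic $X$, gives $D(X)\le(p-2)^2\le d$.

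By rotation invariance,
\[
\E S^4=\frac{3M(4)}{n(n+2)}=\frac{3n}{n+2}\exp\Big(\int_0^2\!\!\int_0^2(\log M)''(t+t')\,dt\,dt'\Big).
\]
This equals $3$ when $p=2$. For $t\in[0,4]$ and $p\in[2,3]$, the derivative in $p$ of the series in \eqref{eq:trigamma} is at most $-c/n$, as the terms $n\le k<2n$ show. Thus $3-\E S^4\ge c(p-2)/n$.

Let $\rho_S$ be the Lebesgue density of $S$. Log-concavity gives $\E S^8\le C$, by (F2) in Appendix \ref{app}. By the Cauchy--Schwarz inequality,
\[
(3-\E S^4)^2\le\int s^8(\sqrt{\rho_S}+\sqrt\varphi)^2\,ds\int(\sqrt{\rho_S}-\sqrt\varphi)^2\,ds\le C\,D(S).
\]
The claim follows.
\end{proof}

\subsection{A spectral gap is not enough}

\begin{theorem}\label{thm:gap}
For all $n\ge1$ and $d,\epsilon>0$, there is a symmetric, isotropic random vector $X$ in $\R^n$ with Poincar\'e constant at most $1+\epsilon$ such that
\[
|D(X)-d|\le\epsilon,\qquad D(S)\ge\frac{D(X)}n-\epsilon .
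\]
\end{theorem}

\begin{proof}
Take a small $\alpha>0$ and an integer $L\ge0$. Define a random variable $J\in\{0,\dots,L\}$ by
\[
\P(J>i)=\alpha2^i\,\P(J=i),\qquad 0\le i<L.
\]
Let $Z\sim\gamma_n$ be independent of $J$. Set $Y=2^{-J}Z$ and $X=Y/\sigma$, where $\sigma^2=\E4^{-J}\in[(1+\alpha)^{-1},1]$.

\emph{The Poincar\'e constant.} For smooth $F$, let $m_i=\E F(2^{-i}Z)$ and $e_i=\E\|\nabla F(2^{-i}Z)\|^2$. The Gaussian Poincar\'e inequality gives $\Var F(2^{-i}Z)\le4^{-i}e_i$. The density of $2^{-i-1}Z$ is at most $2^n$ times that of $2^{-i}Z$, so $(m_{i+1}-m_i)^2\le2^n4^{-i}e_i$. By Cauchy--Schwarz, $(m_j-m_0)^2\le2^{n+1}\sum_{i<j}2^{-i}e_i$. It follows that
\[
\E(F(Y)-m_0)^2\le\sum_j\P(J=j)e_j+2^{n+1}\sum_i2^{-i}\P(J>i)e_i\le(1+2^{n+1}\alpha)\,\E\|\nabla F(Y)\|^2 .
\]
So $X$ has Poincar\'e constant at most $(1+\alpha)(1+2^{n+1}\alpha)$, for every $L$.

\emph{The deficit.} Given $J\ge i$, the indicator of $\{J>i\}$ has Shannon entropy at most $2\min\{\alpha2^i,(\alpha2^i)^{-1}\}^{1/2}$. These numbers have a bounded sum, and $\P(J\ge1)\le\alpha$. The chain rule therefore bounds the Shannon entropy of $J$ by $H(J)\le C\sqrt\alpha$. Given $J$, the coordinates of $X$ are i.i.d.\ Gaussian. Hence
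\[
\frac{D(X)}n-D(S)=h(S)-\frac{h(X)}n\le h(S\mid J)+H(J)-\frac{h(X\mid J)}n=H(J)\le C\sqrt\alpha .
\]

\emph{The value of $D(X)$.} Since $0\le h(X)-h(X\mid J)\le H(J)$, we have
\[
|D(X)-n(\log2)\,\E J|\le n\alpha+C\sqrt\alpha .
\]
The mean $\E J$ vanishes for $L=0$. Passing from $L$ to $L+1$ increases it by $\prod_{i=0}^L\frac{\alpha2^i}{1+\alpha2^i}$. These increments are at most $\alpha$, and they have a positive limit. We can therefore choose $L$ with $|n(\log2)\E J-d|\le n\alpha$. Taking $\alpha$ small enough gives all three claims.
\end{proof}

With $d=1$ and $n$ large, this example also shows that the last term in Theorem \ref{thm:general} cannot be dropped.

\section{Extensions}\label{sec:ext}

Grouping coordinates extends Theorem \ref{thm:main} to every direction. The resulting bound does not involve the ambient dimension.

\begin{theorem}\label{thm:dir}
Let $X$ be a symmetric, isotropic, log-concave random vector in $\R^n$. For every unit vector $a$,
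\[
D(a\cdot X)\le C\,\big(\max_ia_i^4\big)\min\{1,D(X)\}.
\]
\end{theorem}

\begin{proof}
Let $\delta=\max_ia_i^2$. Go through the coordinates in order, closing a block as soon as the sum of its $a_i^2$ reaches $\delta$. Add any leftover coordinates to the last block. This gives blocks $B_1,\dots,B_k$ with $b_j^2:=\sum_{i\in B_j}a_i^2\in[\delta,3\delta]$. Since $k\delta\le1\le3k\delta$, the unit vector $b\in\R^k$ is flat.

Put $Y_j=b_j^{-1}\sum_{i\in B_j}a_iX_i$. Then $Y$ is symmetric and is the image of $X$ under a matrix with orthonormal rows. It is thus isotropic and log-concave, and $D(Y)\le D(X)$ by data processing. Apply Theorem \ref{thm:main} to $b\cdot Y=a\cdot X$, and use $1/k\le3\delta$.
\end{proof}

\section{Conclusion}

Among symmetric isotropic vectors with $D(X)\le d$, the supremum of $D(\sum_iX_i/\sqrt n)$ is exactly $d/n$. A nearly Gaussian Poincar\'e constant does not change this value. Log-concavity lowers it to $\min\{1,d\}/n^2$, up to absolute constants.

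We leave two questions open. The first is to find the best constant in Theorem \ref{thm:main}, either for small $n\ge3$ or as $n\to\infty$. The second concerns $k\times n$ matrices $A$ with orthonormal rows and columns of equal length, for which Hao and Jog's result reads $D(AX)\le(k/n)D(X)$. Our results suggest that, for isotropic log-concave $X$, the factor can be replaced by $C(k/n)^2$ with $C$ independent of $k$. We have proved this only for $k=1$.

\appendix
\section{Proofs of lemmas}\label{app}

We keep the notation $a,N,T,\Phi_j$ of Section \ref{sec:main}. The first lemma is the weighted form of \eqref{eq:HJ}, and is not new.

\begin{lemma}\label{lem:HJ}
Every symmetric random vector $X$ satisfies $D(a\cdot X)\le D(X)/N$.
\end{lemma}

\begin{proof}
The entropic form of the geometric Brascamp--Lieb inequality \cite{CC} states that $\sum_jc_jD(\theta_j\cdot X)\le D(X)$ whenever unit vectors $\theta_j$ and weights $c_j\ge0$ satisfy $\sum_jc_j\theta_j\theta_j^T=I$. Use the $2^n$ vectors $(\varepsilon_ia_i)_i$ with weights $N2^{-n}$, and the coordinate vectors with weights $1-Na_i^2$. By symmetry, the first group contributes $ND(a\cdot X)$. The second contributes a nonnegative amount.
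\end{proof}

\begin{lemma}\label{lem:hermite}
\textup{(a)} For $u\in L^2(\gamma_n)$ and every integer $m_0\ge1$,
\[
\sum_{m\ge m_0}\ip{u}{\Phi_{2m}}^2\le(m_0/N)^{m_0}\|u\|_2^2 .
\]
\textup{(b)} There is an absolute constant $K\ge1$ such that, if $m\ge1$, $q\ge4$ and $qm\le N/16$, then
\[
\|\Phi_{2m}\|_q\le(Kqm/N)^{m/2}.
\]
\end{lemma}

\begin{proof}
(a) For unit vectors $\theta,\theta'$, we have $\E H_j(\theta\cdot Z)H_l(\theta'\cdot Z)=\one_{\{j=l\}}(\theta\cdot\theta')^j$. So the $\Phi_j$ are orthogonal, and $\|\Phi_{2m}\|_2^2=\E(\sum_ia_i^2\varepsilon_i)^{2m}$. This is nonincreasing in $m$. By Khintchine's inequality it is at most $(2m-1)!!\,(\sum_ia_i^4)^m\le(m/N)^m$. Bessel's inequality gives the claim.

(b) For $w\in\mathbb C$, put $F_w(x)=e^{-w^2/2}\cosh(wx)$. The generating function of the Hermite polynomials gives
\begin{equation}\label{eq:gen}
\sum_{j\ge0}\frac{z^j}{\sqrt{j!}}\,\Phi_j(x)=\prod_{i=1}^nF_{za_i}(x_i).
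\end{equation}
Suppose that $q|w|^2\le1/4$. Let $G\sim\gamma_1$, $Y=|F_w(G)|^2$ and $b=|w|^2(1+G^2)$. By orthogonality, $\E Y=\cosh(|w|^2)\le1+|w|^4$. Comparing power series gives
\[
|F_w(G)-1|\le e^{|w|^2/2}\cosh(|w|G)-1\le e^{b/2}-1 .
\]
Hence $Y\le e^b$ and $|Y-1|\le be^b$. With $r=q/2\ge2$, Taylor's theorem yields
\[
Y^r\le1+r(Y-1)+\tfrac12r^2b^2e^{rb}.
\]
Since $rb\le(1+G^2)/8$, we get $\E Y^r\le1+Cq^2|w|^4$. Thus $\|F_w\|_q\le\exp(Cq|w|^4)$.

By independence, the right side of \eqref{eq:gen} has $L^q$ norm at most $\exp(Cq|z|^4/N)$ whenever $q|z|^2\le N/4$. The circle $|z|^4=mN/q$ meets this condition. Cauchy's formula on that circle and Minkowski's inequality give
\[
\|\Phi_{2m}\|_q\le\sqrt{(2m)!}\,\Big(\frac q{mN}\Big)^{m/2}e^{Cm}\le\Big(\frac{4e^{2C}qm}N\Big)^{m/2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:psi}
\textup{(a)} We have $(y-1)^2\le2e\psi(y)$ for $0\le y\le e$, and $y\log y\le e\psi(y)$ for $y\ge e$.

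\noindent\textup{(b)} For all $y,z\ge0$, we have $\psi(y)\le8\psi(z)+2(y-z)^2$.
\end{lemma}

\begin{proof}
(a) Use $\psi(1)=\psi'(1)=0$ and $\psi''(y)=1/y$ for the first bound. For the second, $\psi(y)/(y\log y)$ increases on $(1,\infty)$ and equals $1/e$ at $y=e$.

(b) We always have $\psi(y)\le(y-1)^2$. If $z\le2$, then $(z-1)^2\le4\psi(z)$, and the claim follows. If $z>2$, then $\frac12\log^2z\le\psi(z)$, and so
\[
\psi(y)=\psi(z)+(y-z)\log z+z\psi(y/z)\le2\psi(z)+(y-z)^2.\qedhere
\]
\end{proof}

The last two lemmas use the following known facts. Here $X$ is symmetric, isotropic and log-concave, with law $\mu$ and Lebesgue density $\rho$.

\begin{itemize}
\item[(F1)] If $A,B,E$ are Borel sets, $0\le\lambda\le1$ and $(1-\lambda)A+\lambda B\subset E$, then $\mu(E)\ge\mu(A)^{1-\lambda}\mu(B)^\lambda$. Linear images and convolutions preserve log-concavity \cite{Bor}.
\item[(F2)] For polynomials $P$ of degree at most two and $q\ge2$, we have $(\E|P(X)|^q)^{1/q}\le Cq^2(\E P(X)^2)^{1/2}$ \cite{CW}.
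\item[(F3)] For $b_i\ge0$, we have $\Var(\sum_ib_iX_i^2)\le C\sum_ib_i^2$ \cite{K09}.
\item[(F4)] For $t>0$, we have $\P(|\log\rho(X)+h(X)|\ge t\sqrt n)\le2e^{-ct}$ \cite{BM1}.
\item[(F5)] We have $\sup\rho\le e^{n-h(X)}$ \cite{BM2} and $\sup\rho\le C^n$ \cite{BNaz}.
\item[(F6)] If $n=1$, then $\rho\le1$, and $\rho\ge c_1$ on $[-c_1,c_1]$ for an absolute $c_1>0$ \cite{LV}.
\end{itemize}

Call a quantity \emph{negligible} if it is $O(n^{-k})$ for every fixed $k$, uniformly in $X$ and the other variables involved.

\begin{lemma}\label{lem:tail}
Let $\kappa>0$. If $X$ is symmetric, isotropic and log-concave with $D(X)\le1$, then
\[
\E[\iota;\ \iota>\kappa n]\le C_\kappa\,\frac{D(X)}n,
\]
where $C_\kappa$ depends only on $\kappa$.
\end{lemma}

\begin{proof}
Constants in this proof may depend on $\kappa$. Write $D=D(X)$, which we may assume is positive. Since $y\log y\le C\psi(y)$ for $y\ge e^\kappa$, we may also assume that $n$ is large. Let $B=\max\{4,384/\kappa\}$.

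\emph{Case 1: $D\ge n^{-B}$.} We have
\[
\iota(X)=D+\tfrac12(\|X\|^2-n)+(\log\rho(X)+h(X)).
\]
By (F2)--(F4), $\E|\iota|^q\le C_qn^{q/2}$ for every fixed $q\ge2$. So $\E[\iota;\iota>\kappa n]$ is negligible, and in particular is at most $CD/n$.

\emph{Case 2: $D<n^{-B}$.} Put $L=\log(1/D)$ and $r=\sqrt n+\sqrt{2L}$. Gaussian concentration gives $\gamma_n(\|x\|>r)\le D$. Splitting according to whether $\iota\ge1$ and using \eqref{eq:iota1}, we get $\mu(\|x\|>r)\le2eD\le6D$. Also $\mu(\iota<-1)\le1/e$. Hence the set
\[
G=\{y:\iota(y)\ge-1,\ \|y\|\le r\}
\]
has $\mu(G)\ge1/2$. The first bound in (F5) gives
\begin{equation}\label{eq:iotabound}
\iota(x)\le\tfrac12\|x\|^2+\tfrac n2+1 .
\end{equation}

We first discard distant points, by Borell's argument \cite{Bor}. If $t\ge1$, $\|x\|>tr$ and $y\in G$, then $\frac2{t+1}x+\frac{t-1}{t+1}y$ has norm greater than $r$. By (F1), $\mu(\|x\|>tr)\le(12D)^{(t+1)/2}$. Integrating this bound and using \eqref{eq:iotabound} and $D\le n^{-4}$, we find
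\begin{equation}\label{eq:far}
\E[\iota;\ \iota>\kappa n,\ \|X\|>3r]\le\E[\|X\|^2;\ \|X\|>3r]\le C(n+L)D^2\le CD/n .
\end{equation}

Now let $u\ge\kappa n$, and suppose that $A_u=\{x:\iota(x)\ge u,\ \|x\|\le3r\}$ is nonempty. Then $u\le6r^2$ by \eqref{eq:iotabound}, so $\lambda=u/(32r^2)$ is at most $1/4$. The function $\iota(x)-\|x\|^2/2$ is concave. Thus, for $x\in A_u$ and $y\in G$,
\[
\iota((1-\lambda)x+\lambda y)\ge(1-\lambda)u-\lambda-\tfrac\lambda2\|x-y\|^2\ge\tfrac34u-\tfrac14-\tfrac14u\ge1 .
\]
By (F1) and \eqref{eq:iota1}, $\mu(A_u)^{1-\lambda}2^{-\lambda}\le eD$. Therefore
\[
\mu(A_u)\le(6D)^{1+\lambda}\le36De^{-\nu u},\qquad\text{where}\quad\nu=\frac L{32r^2}\ge\frac{\min\{L,n\}}{192\,n}.
\]
Integrating over $u$ gives
\[
\E[\iota;\ \iota>\kappa n,\ \|X\|\le3r]\le36D\Big(\kappa n+\frac1\nu\Big)e^{-\nu\kappa n}\le CDn\,e^{-\kappa\min\{L,n\}/192}.
\]
This is at most $CD/n$, because $L\ge B\log n$. Adding \eqref{eq:far} finishes the proof.
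\end{proof}

The next proof follows the Fourier-analytic approach of \cite{K09}. We add an exponential tilt to obtain a relative error bound for the density.

\begin{lemma}\label{lem:clt}
If $X$ is symmetric, isotropic and log-concave and $a$ is flat, then $D(a\cdot X)\le C/n^2$.
\end{lemma}

\begin{proof}
Let $S=a\cdot X$. By (F6), $h(S)\ge0$, so $D(S)\le C$ and we may assume that $n$ is large. Put $\ell=\log n$, $s_0=\sqrt{6\ell}$ and $Q=\sum_ia_i^2X_i^2-1$. Then $\E Q=0$, and $\E Q^2\le C/n$ by (F3). By (F2), $\E X_i^4\le C$, and the complement of
\[
\Omega=\big\{|Q|\le n^{-2/5},\ \max_i|X_i|\le n^{1/10}\big\}
\]
has negligible probability. By symmetry, for $z\in\mathbb C$,
\[
M(z):=\E[e^{zS};\Omega]=\E\Big[\prod_i\cosh(za_iX_i);\Omega\Big].
\]

\emph{Step 1: Small frequencies.} Let $|z|\le2\ell$. On $\Omega$, the product equals $\exp(z^2/2+z^2Q/2+R)$, where $|R|\le C|z|^4\sum_ia_i^4X_i^4$. Both $R$ and $z^2Q$ are uniformly small there. Hence
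\[
e^{z^2Q/2+R}=1+z^2Q/2+O(|R|+|z|^4Q^2)\quad\text{on }\Omega .
\]
Since $\E[Q;\Omega]=-\E[Q;\Omega^c]$ is negligible, we obtain
\begin{equation}\label{eq:small}
M(z)=e^{z^2/2}\Big(1+O\Big(\frac{1+|z|^4}n\Big)\Big).
\end{equation}

\emph{Step 2: Large frequencies.} We show that $M(s+\mathrm i\xi)$ is negligible for $|s|\le s_0$ and $|\xi|\ge\ell$. For real $x,y$ with $\cosh^2x\le2$, we have
\[
|\cosh(x+\mathrm iy)|^2=\cosh^2x-\sin^2y\le\exp(x^2-\tfrac12\sin^2y).
\]
With $\omega_i=|\xi a_i|$, this gives
\begin{equation}\label{eq:large}
|M(s+\mathrm i\xi)|\le e^{s^2}\,\E\Big[\exp\Big(-\frac14\sum_i\sin^2(\omega_iX_i)\Big);\Omega\Big].
\end{equation}
For $\omega>0$, let $\chi_\omega(x)=\sin^2(\omega x)/\min\{1,\omega^2\}$. Cut $\R$ into intervals of length $\pi/\omega$ centered at the zeros of $\sin\omega x$. On each interval, $|\sin\omega x|$ is at least $2\omega/\pi$ times the distance to the center. The suprema of $e^{-x^2}$ over these intervals sum to at most $C(1+\omega)$. Thus, for $b\ge1$,
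\[
\int e^{-x^2-b\chi_\omega(x)}\,dx\le C(1+\omega)\frac{\min\{1,\omega\}}{\omega\sqrt b}\le\frac C{\sqrt b}.
\]
On $\Omega$ we have $\|X\|^2\le6n$. By (F5), if $b$ is a large enough absolute constant, then
\[
\P\Big(\Omega\cap\Big\{\sum_i\chi_{\omega_i}(X_i)\le\frac nb\Big\}\Big)\le(\sup\rho)\,e^{7n}\Big(\frac C{\sqrt b}\Big)^n\le e^{-n}.
\]
On the rest of $\Omega$, flatness gives $\sum_i\sin^2(\omega_iX_i)\ge\ell^2/(3b)$. So \eqref{eq:large} is at most $n^6(e^{-n}+e^{-c\ell^2})$, which is negligible.

\emph{Step 3: Inversion.} Let $\eta=n^{-3}$, and let $U$ be independent of $X$ with the triangular density on $[-\eta,\eta]$. Its transform is $M_U(z)=\E e^{zU}=(\sinh(\eta z/2)/(\eta z/2))^2$. We have $M_U(z)=1+O(1/n)$ for $|z|\le2\ell$, and $\int|M_U(s+\mathrm i\xi)|\,d\xi\le C/\eta$ for $|s|\le s_0$.

Let $p$ be the Lebesgue density of $S+U$. The event $\Omega^c$ contributes at most $\P(\Omega^c)/\eta$ to $p(s)$, which is negligible. By Fourier inversion, $\Omega$ contributes
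\[
\frac1{2\pi}\int_\R e^{-zs}M(z)M_U(z)\,d\xi,\qquad z=s+\mathrm i\xi .
\]
Here $e^{-zs+z^2/2}=e^{-s^2/2-\xi^2/2}$. Use \eqref{eq:small} for $|\xi|\le\ell$ and Step 2 for $|\xi|\ge\ell$. Negligible errors can be absorbed because $\varphi(s_0)=n^{-3}/\sqrt{2\pi}$. We obtain
\begin{equation}\label{eq:llt}
p(s)=\varphi(s)\Big(1+O\Big(\frac{1+s^4}n\Big)\Big),\qquad|s|\le s_0 .
\end{equation}

\emph{Step 4: Relative entropy.} By \eqref{eq:llt} and $\psi(y)\le(y-1)^2$, the range $|s|\le s_0$ contributes at most $C/n^2$ to $D(S+U)=\int\varphi\,\psi(p/\varphi)\,ds$. The density $p$ is even and log-concave, and \eqref{eq:llt} gives $p(s_0)\le p(s_0-1)/e$. Hence $p(s)\le n^{-3}e^{-(|s|-s_0)}$ for $|s|\ge s_0$. In that range $\varphi\,\psi(p/\varphi)\le s^2p/2+\varphi$, so the contribution is at most $C\ell n^{-3}$. Thus $D(S+U)\le C/n^2$.

It remains to remove $U$. Let $e^{-W}$ be the density of $S$, and put $\lambda=\eta/c_1$. Compare $p$ with the density $s\mapsto(1-\lambda)e^{-W((1-\lambda)s)}$. Nonnegativity of relative entropy, convexity of $W$ and (F6) give
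\begin{align*}
h(S+U)&\le\E W\big((1-\lambda)(S+U)\big)-\log(1-\lambda)\\
&\le(1-\lambda)h(S)+\lambda\max_{[-c_1,c_1]}W-\log(1-\lambda)\le h(S)+C\eta .
\end{align*}
Since $\E(S+U)^2\ge\E S^2$, we conclude that $D(S)\le D(S+U)+C\eta\le C/n^2$.
\end{proof}

\end{document}
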